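\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,esint}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}

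\begin{document}

\title[Sharp rates in the deep limit]{Sharp rates in the Deep Limit of ResNets\\ with constant, untruncated weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 68T07, 60H10; Secondary 35Q84, 65L70}

\begin{abstract}
In this paper we determine how fast the continuous stochastic gradient descent for a ResNet with $N$ identical layers approaches its counterpart for the Neural ODE. Avelin and Nystr\"om obtained the rate $1/N$ for truncated weights, smooth residual blocks and a quadratic penalization, on a bounded time interval. For isotropic noise we treat untruncated weights and Lipschitz blocks, with or without a penalization, and in the penalized case we prove convergence uniformly in time. The rate undergoes a phase transition. For two-layer blocks, ReLU included, with weight decay $\gamma\ge0$ and temperature $\eps$, the error up to time $T$ is $O(1/N)$ if $\kappa>1$ and at most $N^{-\kappa+o(1)}$ if $\kappa\le1$, where $\kappa=\min_{0<t\le T}(1+\gamma t)^2/(2\eps t)$. We find the corresponding rates for deeper blocks, and for $T=\infty$ when the risk grows no faster than the penalization. Examples show that the exponents are optimal under our hypotheses. The proof rests on the holomorphic dependence of the Fokker-Planck evolution on its potential.
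\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection*{ResNets and their deep limit}
A residual network \cite{He} in which all $N$ layers use the same weights $\theta\in\R^m$ maps an input $x\in\R^d$ to the last term of the recursion
\begin{equation}\label{resnet}
x^{(N)}_{i+1}=x^{(N)}_i+\frac1N f_\theta(x^{(N)}_i),\quad i=0,\dots,N-1,\qquad x_0^{(N)}=x.
\end{equation}
The standard residual block has two layers,
\begin{equation}\label{block}
f_\theta(x)=K^{(1)}\sigma(K^{(2)}x+b^{(2)})+b^{(1)},\qquad \theta=(K^{(1)},K^{(2)},b^{(1)},b^{(2)}).
\end{equation}
For fixed $\theta$ the output converges, as $N\to\infty$, to the value $x(1)$ of the Neural ODE \cite{CRBD}
\begin{equation}\label{node}
\dot x(u)=f_\theta(x(u)),\qquad x(0)=x.
\end{equation}
The error is of order $1/N$, but the constant can be as large as $e^{\Lip(f_\theta)}$. For \eqref{block} this may be $e^{|\theta|^2/2}$.

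\subsection*{Risk minimization by continuous SGD}
Let $\Risk^{(N)}$ and $\Risk$ be the penalized risks of \eqref{resnet} and \eqref{node}. Following \cite{AN}, see also \cite{LTE}, we model stochastic gradient descent (SGD) by
\begin{equation}\label{sgd}
\begin{aligned}
d\theta^{(N)}_t&=-\nabla\Risk^{(N)}(\theta^{(N)}_t)\,dt+\sqrt{2\eps}\,dW_t,\\
d\theta_t&=-\nabla\Risk(\theta_t)\,dt+\sqrt{2\eps}\,dW_t,\qquad \theta_0^{(N)}=\theta_0 ,
\end{aligned}
\end{equation}
where $W$ is a Wiener process in $\R^m$ and $\eps>0$ is the temperature. The noise occasionally produces large weights. The probability of this has Gaussian decay, while the discretization error for \eqref{block} may have Gaussian growth. It is therefore not clear that the rate $1/N$ survives training.

\subsection*{Earlier work and novelty}
Avelin and Nystr\"om \cite[Theorem 2.7]{AN} proved that the expected weights and the expected risks in \eqref{sgd} differ by at most $cN^{-1}\|p_0\|_2$ on a bounded time interval, where $p_0$ is a compactly supported initial density. They avoid the competition just described by projecting the weights into a fixed ball before the network is evaluated. They also need a penalization of quadratic growth, and a Lipschitz bound for $\nabla_xf_\theta$, which ReLU blocks do not satisfy. Without the truncation they obtain convergence in probability, with no rate, for a penalization built to dominate the derivatives of the risk \cite[Theorem 2.5]{AN}. Their results are stated for any constant non-degenerate noise matrix, and the proofs are written for isotropic noise. We consider only the isotropic case.

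Other work on deep limits has mostly concerned weights that vary with the layer. Thorpe and van Gennip \cite{TVG} treat minimizers. Marion, Wu, Sander and Biau \cite{MWSB} treat the gradient flow, with clipping on bounded time intervals, and for all times under a Polyak-{\L}ojasiewicz condition. For independently initialized layers, error bounds after a fixed number of gradient steps are due to Chizat \cite{Ch}, to Chaintron, Chizat and Maass \cite{CCM1,CCM2}, and to Gibson and Reisinger \cite{GR}. These results do not cover \eqref{sgd}, and we know of no earlier rate for \eqref{sgd} without truncation.

We prove such a rate, in a weighted total variation norm and for the expected risk. The blocks need only be Lipschitz, the penalization may be of $L^1$ type or absent, and the initial law need not have a density. When a penalization is present the convergence is uniform in time. The rate is not always $1/N$, and we locate the threshold by matching lower bounds.

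The proof never compares $\nabla\Risk^{(N)}$ with $\nabla\Risk$. Suppose that a potential is changed by at most $\delta$, on a set which the process reaches with probability $\omega$. A coupling shows that the law changes by $O(\omega)$. Holomorphic dependence on the size of the perturbation shows that it changes by $O(\delta)$. The two-constants theorem of complex analysis lets us almost multiply these bounds, which gives $O(\delta\omega^{1-\eta})$ for every $\eta>0$. We apply this to successive slices of $\Risk^{(N)}-\Risk$.

Several ingredients have predecessors. Galeati and Ling \cite{GL} prove stability of SDEs when the drifts are close in a negative Sobolev norm, on bounded time intervals and under global integrability assumptions. For uniformly elliptic operators, see \cite{CQHZ} for the stability of heat kernels, and \cite{Au,AT} for complex perturbations and analyticity in the coefficients. Lemma \ref{lem:holo} is a variant of the latter results. Integrating a rapidly growing discretization error against a Gaussian weight is a standard step for Bayesian posteriors \cite{CDS}, which correspond to the equilibria of \eqref{sgd}. The exponential weights are those of Agmon and Davies \cite{Ag,Da}, also used in \cite[Lemma 5.1]{AN}, and our mixing estimate follows R\"ockner and Wang \cite{RW}.

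\subsection*{Outline of the paper}
Section \ref{sec:main} contains the assumptions and the theorems. Section \ref{sec:euler} treats the discretization error for fixed weights. In Section \ref{sec:sde} we construct the processes and estimate their exit and mixing times. The perturbation estimate is the subject of Section \ref{sec:fp}. We prove the upper bounds in Section \ref{sec:proof} and the lower bounds in Section \ref{sec:examples}. Section \ref{sec:end} lists what remains open.

\section{Statement of main results}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $B_r=B(0,r)$, and $\|\cdot\|_{\TV}$ for the total mass of the variation of a signed measure. By $\Lip(f_\theta)$ we mean the Lipschitz constant of $x\mapsto f_\theta(x)$.

\begin{definition}\label{def:class}
Let $k\ge1$ and $L>0$. The block $f$ belongs to $\mathcal L(k,L)$ if $\Lip(f_\theta)$ is locally bounded in $\theta$,
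\[
\limsup_{|\theta|\to\infty}|\theta|^{-k}\Lip(f_\theta)\le L,
\]
and there is a polynomial $P$ such that, for all $x$ and all $|\theta|,|\theta'|\le r$,
\[
|f_\theta(x)-f_{\theta'}(x)|\le P(r)(1+|x|)|\theta-\theta'|.
\]
\end{definition}

A network with $k$ affine layers and $1$-Lipschitz activations belongs to $\mathcal L(k,k^{-k/2})$, by the inequality of arithmetic and geometric means. In particular \eqref{block} belongs to $\mathcal L(2,1/2)$.

The data $(x,y)$ have law $\mu$. We write the loss as $D^2$, where $D(x,y)\ge0$ is a Borel function which is Lipschitz in $x$, uniformly in $y$, and we assume $\E_\mu[|x|^2+D(0,y)^2]<\infty$. The choice $D=|y-\Psi(x)|$ gives the square loss after a Lipschitz output map $\Psi$. The cross entropy is covered after adding $1$ to it. The penalization $H\ge0$ is convex, and for some $\ell\ge1$ it satisfies $H(\theta)\ge|\theta|^\ell$ when $|\theta|$ is large. For $\gamma\ge0$ we put
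\begin{align*}
\hR^{(N)}(\theta)&=\E_\mu\big[D(x_N^{(N)},y)^2\big],&\Risk^{(N)}&=\hR^{(N)}+\gamma H,\\
\hR(\theta)&=\E_\mu\big[D(x(1),y)^2\big],&\Risk&=\hR+\gamma H.
\end{align*}
These functions are locally Lipschitz by Lemma \ref{lem:euler}. A gradient is taken to be zero on the null set where it does not exist. The initial value $\theta_0$ is independent of $W$, and $|\theta_0|\le R_0$ almost surely. These assumptions are in force throughout.

Fix $n\ge1$. We measure the error by
\[
\Err_N(t)=\sup_{|\varphi|\le(1+|\theta|+\gamma H)^n}\big|\E[\varphi(\theta_t)-\varphi(\theta^{(N)}_t)]\big|
+\big|\E[\Risk(\theta_t)-\Risk^{(N)}(\theta^{(N)}_t)]\big|,
\]
where $\varphi$ runs over Borel functions. It controls the total variation distance, the difference of the expected weights, and the differences of the penalized and of the unpenalized risks.

Two quantities determine the rate. The first is the radius at which the bound $e^{L|\theta|^k}/N$ reaches one,
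\[
r_N=(L^{-1}\log N)^{1/k}.
\]
The second is the least logarithmic cost, over all non-negative risks, of reaching the radius $r$ before time $T<\infty$,
\begin{equation}\label{IT}
I_T(r)=\min_{0<t\le T}\frac{(r+\gamma r^{\ell-1}t)^2}{4\eps t}
=\frac1\eps\max_{0\le s\le1}\Big(s\gamma r^\ell+s(1-s)\frac{r^2}{T}\Big).
\end{equation}
Both expressions equal $(r+\gamma r^{\ell-1}T)^2/(4\eps T)$ if $\gamma r^\ell\le r^2/T$, and $\gamma r^\ell/\eps$ otherwise. Our first theorem concerns bounded time intervals.

\begin{theorem}\label{thm:finite}
Let $f\in\mathcal L(k,L)$ and $\gamma\ge0$. The equations \eqref{sgd} have unique strong solutions for all $t\ge0$. For every $T<\infty$ and $\eta\in(0,1)$ there is a constant $c$, which depends on the initial law only through $R_0$, such that for all $N\ge2$
\begin{equation}\label{main}
\sup_{t\le T}\Err_N(t)\le c\Big(\frac1N+e^{-(1-\eta)I_T(r_N)}\Big).
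\end{equation}
\end{theorem}

For long times, the height of the barriers in the risk landscape also matters. When $\gamma>0$ we put
\begin{equation}\label{Iinf}
\Gamma=\limsup_{|\theta|\to\infty}\frac{\hR(\theta)}{|\theta|^\ell}\in[0,\infty],
\qquad I_\infty(r)=\frac{\gamma^2r^\ell}{\eps(\gamma+\Gamma)} .
\end{equation}

\begin{theorem}\label{thm:infinite}
Let $f\in\mathcal L(k,L)$ and $\gamma>0$. Then $\sup_{t\ge0}\Err_N(t)\to0$ as $N\to\infty$. If $\Gamma<\infty$, then \eqref{main} holds with $T=\infty$.
\end{theorem}

Neither $I_T$ nor $I_\infty$ can be multiplied by a constant larger than one.

\begin{theorem}\label{thm:sharp}
Let $k,\ell\ge1$, $L,\eps>0$ and $\gamma\ge0$ be given. Let $H(\theta)=|\theta|^\ell$ and $\theta_0=0$. The following hold with $d=4$, the square loss and a single data point.
\begin{enumerate}
\item[(i)] There is $f\in\mathcal L(k,L)$, with $m=1$, such that for all $T<\infty$ and $\eta>0$ both
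\[
\sup_{t\le T}\|\Law\theta_t-\Law\theta_t^{(N)}\|_{\TV}
\quad\text{and}\quad
\sup_{t\le T}\big|\E[\theta_t-\theta_t^{(N)}]\big|
\]
exceed $e^{-(1+\eta)I_T(r_N)}$ for infinitely many $N$.
\item[(ii)] If $\gamma>0$, then for each prescribed $\Gamma\in[0,\infty)$ there is $f\in\mathcal L(k,L)$, with $m=2$, such that for all $\eta>0$ and infinitely many $N$
\[
\sup_{t\ge0}\|\Law\theta_t-\Law\theta_t^{(N)}\|_{\TV}\ge e^{-(1+\eta)I_\infty(r_N)}.
\]
\end{enumerate}
\end{theorem}

The term $1/N$ is needed as well, see Section \ref{sec:linear}. For the standard block we have $r_N^2=2\log N$, and the theorems take the following form.

\begin{corollary}\label{cor}
Let $f$ be given by \eqref{block} with a $1$-Lipschitz activation, and let $H(\theta)=|\theta|^2$. Put
\[
\kappa=\begin{cases}
(1+\gamma T)^2/(2\eps T)&\text{if $T<\infty$ and $\gamma T\le1$,}\\
2\gamma/\eps&\text{if $T<\infty$ and $\gamma T\ge1$,}\\
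2\gamma^2/(\eps(\gamma+\Gamma))&\text{if $T=\infty$, $\gamma>0$ and $\Gamma<\infty$.}
\end{cases}
\]
Then $\sup_{t\le T}\Err_N(t)$ is $O(1/N)$ if $\kappa>1$, and at most $N^{-\kappa+o(1)}$ if $\kappa\le1$. The exponent $\min\{1,\kappa\}$ is optimal in the class $\mathcal L(2,1/2)$.
\end{corollary}

\begin{remark}
Thus the untruncated ReLU network has the rate $1/N$ on every bounded time interval if $\eps<2\gamma$. Without any penalization it has this rate as long as $2\eps T<1$. In the setting of the corollary, $\Gamma=0$ if the loss is bounded, as for the square loss after a softmax. If $|\sigma|\le1$ and the hidden width is $M$, then $|x(1)-x|\le\sqrt{M+1}\,|\theta|$. Hence $\Gamma=0$ for the cross entropy, and $\Gamma\le M+1$ for the square loss. In all these cases the rate $1/N$ is uniform in time when $\gamma>0$ and the temperature is low.
\end{remark}

\begin{remark}
On bounded time intervals the rate is $1/N$ at every temperature if $k<2$, or if $\gamma>0$ and $k<\ell$. For $k>2$ and weight decay the optimal bound is $\exp(-(c+o(1))(\log N)^{2/k})$, which decays more slowly than every power of $N$.
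\end{remark}

\begin{remark}
The truncated blocks of \cite[Theorem 2.7]{AN} belong to $\mathcal L(1,L)$ for every $L>0$, and they have $\Gamma=0$. Taking $L$ small in Theorem \ref{thm:infinite} gives $\sup_{t\ge0}\Err_N(t)\le c/N$ for all $\eps,\gamma>0$. So the bounds of \cite{AN} for the expected weights and risks hold with a constant independent of $T$ and of $\|p_0\|_2$. They also hold for truncated ReLU blocks and for $L^1$ penalization.
\end{remark}

The change of time $t\mapsto\eps t$ replaces $(\eps,\gamma,D^2,T)$ by $(1,\gamma/\eps,D^2/\eps,\eps T)$ and preserves $I_T$ and $I_\infty$. \textbf{From now on $\eps=1$.} By conditioning, it suffices to prove the upper bounds for deterministic $\theta_0$, uniformly in $|\theta_0|\le R_0$. The letter $c$ denotes positive constants, which never depend on $N$ or on this starting point.

\section{The Euler scheme for large weights: error analysis}\label{sec:euler}

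To reach the optimal exponent we need the classical error bound with exactly one factor $e^{\Lip(f_\theta)}$.

\begin{lemma}\label{lem:euler}
Let $L'>L$. There is $c$ such that for all $r\ge0$, $N\ge1$ and $|\theta|,|\theta'|\le r$,
\begin{align}
|\hR^{(N)}(\theta)^{1/2}-\hR(\theta)^{1/2}|&\le cN^{-1}e^{L'r^k},\label{euler}\\
|\hR(\theta)^{1/2}-\hR(\theta')^{1/2}|&\le ce^{2L'r^k}|\theta-\theta'|.\label{lip}
\end{align}
The estimate \eqref{lip} also holds for $\hR^{(N)}$.
\end{lemma}

\begin{proof}
Fix $L''\in(L,L')$. For $|\theta|\le r$ we have $\Lip(f_\theta)\le\lambda:=L''r^k+c$ and $|f_\theta(x)|\le c(1+r)^c(1+|x|)$. Gr\"onwall's lemma gives $|x(u+v)-x(u)|\le e^{\lambda u}|x(v)-x|$. Dividing by $v$ and letting $v\downarrow0$, we get $|\dot x(u)|\le e^{\lambda u}|f_\theta(x)|$. Hence $e_i=|x(i/N)-x_i^{(N)}|$ satisfies
\begin{align*}
e_{i+1}&\le\Big(1+\frac\lambda N\Big)e_i+\lambda\int_{i/N}^{(i+1)/N}|x(u)-x(i/N)|\,du\\
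&\le e^{\lambda/N}e_i+\frac{\lambda}{N^2}e^{\lambda(i+1)/N}|f_\theta(x)| .
\end{align*}
It follows that $e_N\le\lambda N^{-1}e^\lambda|f_\theta(x)|$. Since $D$ is Lipschitz, the triangle inequality in $L^2(\mu)$ gives \eqref{euler}. Polynomial factors are absorbed by $e^{(L'-L'')r^k}$.

We also have $|f_\theta(x_i^{(N)})|\le(1+\lambda/N)^i|f_\theta(x)|$. So both trajectories are bounded by $|x|+e^\lambda|f_\theta(x)|$. By the continuous or discrete Gr\"onwall lemma, replacing $\theta$ by $\theta'$ moves the output by at most
\[
e^\lambda P(r)\big(1+|x|+e^\lambda|f_\theta(x)|\big)|\theta-\theta'|.
\]
This gives \eqref{lip} for both risks.
\end{proof}

Passing from square roots to the risks themselves costs a factor $\hR^{1/2}$, which can be exponentially large on $B_r$. We therefore replace balls by the open sets
\begin{equation}\label{Omega}
\Omega_r=\{\theta:\ |\theta|<r,\ \hR(\theta)^{1/2}<r^b\},\qquad b=k+\ell.
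\end{equation}
They increase from $\Omega_0=\emptyset$ to $\R^m$. Note that $2b>\max\{2,k,\ell\}$.

\begin{lemma}\label{lem:delta}
Let $L'>L$. There is $c_1\ge1$ such that the numbers
\[
\delta_0=0,\qquad \delta_j=c_1N^{-1}e^{L'(j-1)^k},\quad j=1,2,\dots,
\]
have the following property. If $\delta_j\le1$, then $|\Risk^{(N)}-\Risk|\le\delta_j$ on $\Omega_j$.
\end{lemma}

\begin{proof}
Let $j\ge1$, and let $d_j$ be the right-hand side of \eqref{euler} with $r=j$ and with some $L''\in(L,L')$ in place of $L'$. Choose $c_1$ so that $3j^bd_j\le\delta_j$ for all $j$ and $N$. If $\delta_j\le1$, then $d_j\le1$, and on $\Omega_j$ we get $|\Risk^{(N)}-\Risk|\le d_j(2j^b+d_j)\le\delta_j$.
\end{proof}

\section{Gradient SDEs: existence, exit times and mixing}\label{sec:sde}

\subsection{Existence and uniqueness}
Let $U:\R^m\to\R$ be locally Lipschitz and bounded below. We consider
\begin{equation}\label{sde}
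dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t,
\end{equation}
and write $\G_U=\Delta-\nabla U\cdot\nabla$ and $d\nu_U=e^{-U}d\theta$. We use three classical facts.

\smallskip
\noindent\textbf{F1.} An SDE with bounded Borel drift and noise $\sqrt2\,dW$ has a pathwise unique strong solution \cite{Ve}. By Girsanov's theorem it is unaffected by changes of the drift on a null set. For bounded Borel $\varphi$, the function $\E_\theta\varphi(X_t)$ is continuous in $(t,\theta)$ for $t>0$ \cite[Chapter 7]{SV}. By localization, \eqref{sde} has a unique strong solution up to explosion. If two potentials agree on an open set, the solutions agree until they leave it.

\smallskip
\noindent\textbf{F2.} On a smooth bounded open set, for $\lambda>0$ and bounded $\varphi$, the equation $(\lambda-\G_U)v=\varphi$ has a unique solution in $W^{2,p}\cap W_0^{1,p}$, $1<p<\infty$ \cite[Theorem 9.15]{GT}. It\^o's formula applies to it up to the exit time \cite[Section 2.10]{Kr}.

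\smallskip
\noindent\textbf{F3.} Let $|U|\le M$ on $B(\theta_0,\rho)$. Let $v$ be a continuous weak solution of $e^{-U}\partial_tv=\Div(e^{-U}\nabla v)$ in an open set containing $Q=(t-\rho^2,t]\times B(\theta_0,\rho)$. Then for $0<|\theta-\theta_0|<\rho/2$,
\[
|v(t,\theta_0)|+\Big(\frac{\rho}{|\theta-\theta_0|}\Big)^{\alpha}|v(t,\theta)-v(t,\theta_0)|\le c\fint_Q|v| ,
\]
where $c,\alpha>0$ depend only on $m$ and $M$. This is the Nash-Moser estimate for a measure comparable to Lebesgue measure, see \cite{SC1} or \cite[Chapter 5]{SC2}. No bound on $\nabla U$ enters.

\smallskip
The next lemma replaces the usual growth conditions on the drift.

\begin{lemma}\label{lem:exit}
Let $|U|\le M$ on $B_{R+1}$. Let $\chi$ be Lipschitz with compact support, $0\le\chi\le1$, and $\chi=1$ on $B_{R+1}$. Let $\tau$ be the exit time of $X$ from a bounded open set containing $\supp\chi$. There is $c=c(m,M)$ such that for $|\theta_0|\le R$, $T>0$, $a\ge0$ and $s\in(0,1)$,
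\[
\P_{\theta_0}(\tau\le T)\le c\bigg(\frac{T}{1-s}\,e^{a^2T/(1-s)}\int(2a+|\nabla\chi|)|\nabla\chi|\,e^{-2a(|\theta|-R-1)}\,d\nu_U\bigg)^{s}.
\]
\end{lemma}

\begin{proof}
Shrinking the open set only decreases $\tau$, so we may assume that it is smooth. Put $q=1/s$ and $\lambda=1/T+a^2/(q-1)$. By F2, $h(\theta)=\E_\theta e^{-\lambda\tau}$ is a continuous solution of $\G_Uh=\lambda h$, and $0<h\le1$. Let $\xi=\chi e^{-a(|\theta|-R-1)}$. Testing with $h^{q-1}\xi^2$ gives
\[
\lambda\int h^q\xi^2d\nu_U+(q-1)\int h^{q-2}|\nabla h|^2\xi^2d\nu_U=-2\int h^{q-1}\xi\,\nabla h\cdot\nabla\xi\,d\nu_U .
\]
By Young's inequality, $\lambda\int h^q\xi^2d\nu_U\le(q-1)^{-1}\int h^q|\nabla\xi|^2d\nu_U$. Moreover
\[
|\nabla\xi|^2\le a^2\xi^2+(2a+|\nabla\chi|)|\nabla\chi|e^{-2a(|\theta|-R-1)}.
\]
If $\mathcal I$ denotes the integral in the statement, the choice of $\lambda$ now yields $\int h^q\xi^2d\nu_U\le T\mathcal I/(1-s)$. We apply F3 to $e^{\lambda t}h$ on $(-1,0]\times B(\theta_0,1)$, where $e^{\lambda t}\le1$ and $\xi\ge1$. This gives
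\[
h(\theta_0)\le c\fint_{B(\theta_0,1)}h\le c\Big(\fint_{B(\theta_0,1)}h^q\Big)^s\le c\Big(\frac{T\mathcal I}{1-s}\Big)^s.
\]
Finally, $\P_{\theta_0}(\tau\le T)\le e^{\lambda T}h(\theta_0)$ and $\lambda T=1+sa^2T/(1-s)$.
\end{proof}

Let $\zeta(u)=\min\{1,(u-1)_+\}$. Take $\chi=\zeta(r-|\theta|)$, $a=1$ and $s=1/2$. Since $U$ is bounded below, the probability of leaving $B_r$ before time $T$ tends to zero as $r\to\infty$, locally uniformly in $\theta_0$. Hence \eqref{sde} does not explode, which proves the first assertion of Theorem \ref{thm:finite}. With F1 it also follows that
\[
P_t^U\varphi(\theta):=\E_\theta\varphi(X_t)
\]
is continuous on $(0,\infty)\times\R^m$ for bounded Borel $\varphi$. We write $P^U_t(\theta,\cdot)$ for the law of $X_t$.

On bounded functions in $L^2(\nu_U)$, $P^U_t$ agrees with the self-adjoint semigroup of the form $\int|\nabla v|^2d\nu_U$ with domain $W^{1,2}(\nu_U)$. Indeed, by F2 the resolvent of the process killed outside $B_r$ is the variational resolvent in $W_0^{1,2}(B_r)$. Compactly supported functions are dense in $W^{1,2}(\nu_U)$, so we may let $r\to\infty$ and invert the Laplace transform. In particular $P_t^U\varphi$ solves the equation in F3. Since $P_t^U$ is symmetric and $P_t^U1=1$, the measure $\nu_U$ is invariant. If it is finite, we denote its normalization by $\bar\nu_U$.

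\subsection{Exit times}
We now take $U=\Risk$. Let $\tau_r$ be the exit time from $\Omega_r$, and put $p(r,T)=\sup_{|\theta_0|\le R_0}\P_{\theta_0}(\tau_r\le T)$.

\begin{lemma}\label{lem:p}
For fixed $T<\infty$ and $r\to\infty$,
\begin{equation}\label{pT}
p(r,T)\le e^{-(1-o(1))I_T(r)}.
\end{equation}
Furthermore, for all sufficiently large $r$, all $T>0$ and all $s\in(0,1)$,
\begin{equation}\label{pinf}
p(r,T)\le c\Big(\frac{T}{1-s}\,r^me^{-\gamma(r-2)^\ell}\Big)^s,
\end{equation}
with $c$ independent of $r$, $T$ and $s$.
\end{lemma}

\begin{proof}
The function $\chi=\zeta(r-|\theta|)\,\zeta(r^b-\hR^{1/2})$ has compact support in $\Omega_r$. It equals one on $B_{R_0+1}$ when $r$ is large. The gradient of the first factor is at most one and is supported in $r-2\le|\theta|\le r$. By \eqref{lip}, the gradient of the second factor is at most $e^{cr^k}$ on $B_r$, and it is supported where $\Risk\ge(r^b-2)^2$. Hence the integral in Lemma \ref{lem:exit} satisfies
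\[
\mathcal I\le c(1+a)r^me^{2a(R_0+3)}\big(e^{-2ar-\gamma(r-2)^\ell}+e^{cr^k-(r^b-2)^2}\big).
\]
If $a=O(r)$, the last exponential is the smaller one for large $r$, by the choice of $b$. With $a=0$ we obtain \eqref{pinf}. With $s$ and $T$ fixed and $a=(1-s)r/T$ we obtain
\[
\log p(r,T)\le-s\gamma(r-2)^\ell-s(1-s)r^2/T+O(r).
\]
Here $O(r)=o(I_T(r))$, because $I_T(r)\ge r^2/(4T)$. A fixed $s\in(0,1)$ comes asymptotically as close as we wish to the maximum in \eqref{IT}. If $\gamma=0$ or $\ell<2$, take $s=1/2$. If $\ell=2$, the maximizer does not depend on $r$. If $\gamma>0$ and $\ell>2$, take $s$ close to one. This proves \eqref{pT}.
\end{proof}

\subsection{Convergence to equilibrium}
Let $\gamma>0$ and $\bar\nu=\bar\nu_\Risk$. We do not assume a spectral gap, and use a weak Poincar\'e inequality instead. For $\rho,t>0$ put
\[
K_\rho=\rho^2\exp\Big(\max_{|\theta|\le\rho}\hR(\theta)\Big),\qquad
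\Theta(\rho,t)=e^{-2t/K_\rho}+\bar\nu(B_\rho^c).
\]

\begin{lemma}\label{lem:mix}
For $|\theta_0|\le R_0$ the law $P^\Risk_{1+2t}(\theta_0,\cdot)$ has a density $g$ with respect to $\bar\nu$, and
\[
\int|g-1|\,d\bar\nu+t\int|\nabla g|^2d\bar\nu\le c\,\Theta(\rho,t),
\]
with $c$ independent of $\rho$ and $t$.
\end{lemma}

\begin{proof}
Write $P_t=P_t^\Risk$. On a convex set with a log-concave weight, the Poincar\'e inequality holds with constant $(\operatorname{diam}/\pi)^2$ \cite{FNT}. We apply it on $B_\rho$ with the weight $e^{-\gamma H}$. If $v\in W^{1,2}(\bar\nu)$ is bounded and $v_\rho$ is its mean on $B_\rho$ for this weight, we get $\int_{B_\rho}|v-v_\rho|^2d\bar\nu\le K_\rho\int|\nabla v|^2d\bar\nu$. Hence
\[
\Var_{\bar\nu}v\le K_\rho\int|\nabla v|^2d\bar\nu+4\bar\nu(B_\rho^c)\|v\|_\infty^2 .
\]
Since $\frac d{dt}\Var_{\bar\nu}P_tv=-2\int|\nabla P_tv|^2d\bar\nu$ and $\|P_tv\|_\infty\le\|v\|_\infty$, it follows for all bounded $v$ that
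\begin{equation}\label{var}
\Var_{\bar\nu}P_tv\le4\Theta(\rho,t)\|v\|_\infty^2 .
\end{equation}
By F3 and invariance, $P_1\varphi(\theta_0)\le c\int\varphi\,d\bar\nu$ for bounded $\varphi\ge0$. So $P_1(\theta_0,\cdot)$ has a density $g_1\le c$, and $g=P_{2t}g_1$. For $|\varphi|\le1$, symmetry, the Cauchy-Schwarz inequality and \eqref{var} give
\[
\int(g-1)\varphi\,d\bar\nu=\int(P_tg_1-1)\Big(P_t\varphi-\int\varphi\,d\bar\nu\Big)d\bar\nu\le c\,\Theta(\rho,t).
\]
Finally, the spectral theorem gives $t\int|\nabla g|^2d\bar\nu\le\Var_{\bar\nu}P_tg_1\le c\,\Theta(\rho,t)$.
\end{proof}

\section{Perturbation estimates for Fokker-Planck equations}\label{sec:fp}

In this section and the next we fix $T\in(0,\infty]$, where $T=\infty$ is allowed only if $\gamma>0$. Times $t$ are finite and lie in $(0,T]$, and $|\theta_0|\le R_0$. By Lemma \ref{lem:euler} there is $A$ such that $\Risk\le A$ and $\Risk^{(N)}\le A$ on $B_{R_0+1}$ for all $N$. Let $\U$ be the convex set of locally Lipschitz potentials with
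\[
U\ge\gamma H-1\ \text{ on }\R^m,\qquad U\le A+1\ \text{ on }B_{R_0+1}.
\]
By a \emph{perturbation} we mean a real, locally Lipschitz function $w$ with $|w|\le1$. All constants are uniform in $t$, $\theta_0$, $U\in\U$ and $w$.

We begin with the form of the two-constants theorem that we need.

\begin{lemma}\label{lem:two}
Let $F$ be holomorphic in $|z|<z_0$ with $|F|\le M_1$, and let $|F|\le M_0\le M_1$ on $(-z_0,z_0)$. For $\eta\in(0,1)$ we have $|F(z)|\le M_0^{1-\eta}M_1^\eta$ when $|z|\le\eta z_0/2$.
\end{lemma}

\begin{proof}
In the upper half-disc, the harmonic measure of the circular arc is
\[
\varpi(z)=\frac2\pi\arg\frac{z_0+z}{z_0-z}\le\frac4\pi\arcsin\frac{|z|}{z_0}\le\frac{2|z|}{z_0}.
\]
The maximum principle for $\log|F|$ gives $|F|\le M_0^{1-\varpi}M_1^{\varpi}$, see \cite[Section 4.3]{Ra}. The lower half-disc is symmetric.
\end{proof}

\begin{lemma}\label{lem:L2}
Let $U\in\U$, let $w$ be a perturbation, and put $d\nu'=e^{-2|\theta-\theta_0|/\sqrt t}d\nu_U$. Let $\varphi$ be bounded with compact support, and let $0<t'\le t$. Then $z\mapsto P_{t'}^{U+zw}\varphi$ extends from $(-\frac1{10},\frac1{10})$ to a holomorphic map of the disc $|z|<\frac1{10}$ into $L^2(\nu')$. Its norm is at most $c\|\varphi\|_{L^2(\nu')}$, where $c$ is an absolute constant.
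\end{lemma}

\begin{proof}
Put $a=t^{-1/2}$ and $\mathbf e=\nabla|\theta-\theta_0|$. All norms are taken in $L^2(\nu')$. Let $\lambda$ belong to
\[
\mathcal S=\{\lambda\in\mathbb C:\ |\lambda|\ge100/t',\ |\arg\lambda|\le3\pi/4\},
\]
and let $\|v\|_\lambda^2=\|\nabla v\|^2+|\lambda|\|v\|^2$. On the complex space $W^{1,2}(\nu')$ consider the bounded form
\[
\mathfrak b_{z,\lambda}(v,\psi)=\int e^{-zw}\big(\nabla v\cdot\nabla\bar\psi+\lambda v\bar\psi-2a(\mathbf e\cdot\nabla v)\bar\psi\big)\,d\nu'.
\]
We have $|e^{-zw}-1|\le0.11$, and $2a\|\nabla v\|\|v\|\le0.1\|v\|_\lambda^2$ because $|\lambda|\ge100a^2$. Since $\cos(3\pi/8)>0.38$,
\[
\operatorname{Re}\big(e^{-\frac i2\arg\lambda}\,\mathfrak b_{z,\lambda}(v,v)\big)\ge(0.38-0.11-0.111)\|v\|_\lambda^2\ge0.15\|v\|_\lambda^2 .
\]
By the Lax-Milgram lemma there is a unique $v_{z,\lambda}$ such that
\begin{equation}\label{res}
\mathfrak b_{z,\lambda}(v_{z,\lambda},\psi)=\int e^{-zw}\varphi\bar\psi\,d\nu'\qquad\text{for all }\psi\in W^{1,2}(\nu'),
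\end{equation}
and $\|v_{z,\lambda}\|\le8\|\varphi\|/|\lambda|$. The solution is holomorphic in $z$ and continuous in $\lambda$, since the form and the right-hand side are.

For real $z$, the resolvent $(\lambda-\G_{U+zw})^{-1}\varphi$ belongs to $W^{1,2}(\nu_U)\subset W^{1,2}(\nu')$. Testing its equation with $\psi e^{-2a|\theta-\theta_0|}\in W^{1,2}(\nu_U)$ gives \eqref{res}. So this resolvent equals $v_{z,\lambda}$. By the spectral theorem, for real $z$,
\[
P_{t'}^{U+zw}\varphi=\frac1{2\pi i}\int_{\partial\mathcal S}e^{\lambda t'}v_{z,\lambda}\,d\lambda ,
\]
with the contour oriented upwards. The right-hand side is the desired extension. The bound follows because $\int_{\partial\mathcal S}|e^{\lambda t'}|\,|d\lambda|/|\lambda|$ is finite and does not depend on $t'$.
\end{proof}

For complex $z$ we cannot use F3. A first application of Lemma \ref{lem:two} nevertheless gives a pointwise bound.

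\begin{lemma}\label{lem:holo}
Let $n\ge1$. There are $z_0\in(0,1)$ and $c$ with the following property. Let $U\in\U$, let $w$ be a perturbation, and let $\varphi$ be a Borel function with compact support and $|\varphi|\le(1+|\theta|)^ne^{U/4}$. Then $F(z)=P_t^{U+zw}\varphi(\theta_0)$ extends from $(-z_0,z_0)$ to a holomorphic function in $|z|<z_0$, and $|F|\le c$ there. In particular,
\begin{equation}\label{moment}
\int(1+|\theta|)^ne^{U(\theta)/4}\,P_t^U(\theta_0,d\theta)\le c.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=\min\{1,\sqrt t\}$. Then
\[
\|\varphi\|^2_{L^2(\nu')}\le c\int(1+|\theta|)^{2n}e^{-\gamma H(\theta)/2}e^{-2|\theta-\theta_0|/\sqrt t}\,d\theta\le c\rho^m .
\]
For $t\le1$ the last inequality follows by scaling. For $t>1$ it follows from $T<\infty$ or from $\gamma>0$. On $B(\theta_0,\rho)$ the density of $\nu'$ is at least $e^{-A-3}$. So the extension $v_z(t')$ given by Lemma \ref{lem:L2} satisfies
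\begin{equation}\label{avg}
\fint_{B(\theta_0,2^{-j}\rho)}|v_z(t')|\,d\theta\le c\,2^{jm/2},\qquad j\ge0,\quad 0<t'\le t,\quad |z|<\tfrac1{10}.
\end{equation}
For $j\ge1$, let $F_j(z)$ be the average of $v_z(t)$ over $B(\theta_0,2^{-j}\rho)$. It is holomorphic and bounded by $c2^{jm/2}$. For real $z$, F3 together with \eqref{avg} for $j=0$ gives $|F_j(z)-F(z)|\le c2^{-j\alpha}$.

Apply Lemma \ref{lem:two} to $F_{j+1}-F_j$ with $\eta=\alpha/(2\alpha+m)$. We get $|F_{j+1}-F_j|\le c2^{-j\alpha/2}$ for $|z|\le z_0:=\eta/20$. Hence $F_j$ converges uniformly on this disc, and the limit is a bounded holomorphic extension of $F$. Taking $z=0$ and using monotone convergence, we obtain \eqref{moment}.
\end{proof}

By \eqref{moment}, all moments of $2+|\theta|+U$ under $P_t^U(\theta_0,\cdot)$ are bounded uniformly. We use this together with H\"older's inequality in the form
\begin{equation}\label{holder}
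\Big|\int\varphi\,d(\nu_1-\nu_2)\Big|\le\Big(\int|\varphi|^{1/\eta}d(\nu_1+\nu_2)\Big)^{\eta}\|\nu_1-\nu_2\|_{\TV}^{1-\eta},
\end{equation}
valid for probability measures $\nu_1,\nu_2$ and $\eta\in(0,1)$. The following lemma is the main estimate of this section.

\begin{lemma}\label{lem:key}
Let $n\ge1$ and $\eta\in(0,1)$. Let $w$ be a perturbation with $U\pm w\in\U$, and suppose that
\[
\|P_t^{U+zw}(\theta_0,\cdot)-P_t^U(\theta_0,\cdot)\|_{\TV}\le\omega\qquad\text{for all }z\in[-1,1].
\]
Then, for $\delta\in[0,1]$ and $|\varphi|\le(2+|\theta|+U)^n$,
\[
|P_t^{U+\delta w}\varphi(\theta_0)-P_t^U\varphi(\theta_0)|\le c\,\delta\,\omega^{1-\eta}.
\]
\end{lemma}

\begin{proof}
We may assume that $\omega\le2$. By \eqref{moment} and dominated convergence, we may also assume that $\varphi$ has compact support. Put $G(z)=P_t^{U+zw}\varphi(\theta_0)-P_t^U\varphi(\theta_0)$. For $z\in[-1,1]$ we have $U+zw\in\U$, so \eqref{moment} and \eqref{holder} give
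\begin{equation}\label{real}
|G(z)|\le c\,\omega^{1-\eta/2}.
\end{equation}
By Lemma \ref{lem:holo}, $G$ is holomorphic and bounded by $c$ in $|z|<z_0$. Lemma \ref{lem:two}, with $\eta/2$ in place of $\eta$, gives $|G(z)|\le c\,\omega^{1-\eta}$ for complex $|z|\le\eta z_0/4$. Since $G(0)=0$, the Schwarz lemma proves the claim for $\delta\le\eta z_0/4$. For larger $\delta$ it follows from \eqref{real}.
\end{proof}

\section{Proof of the main results: Theorems \ref{thm:finite} and \ref{thm:infinite}}\label{sec:proof}

\subsection{Slicing the difference of the risks}
The influence of the complement of $\Omega_r$ is measured by
\[
\omega_T(r)=\sup\Big(\|P_t^U(\theta_0,\cdot)-P_t^\Risk(\theta_0,\cdot)\|_{\TV}+P_t^\Risk(\theta_0,\Omega_r^c)\Big)\le3.
\]
The supremum is taken over $t\le T$, $|\theta_0|\le R_0$, and all $U\in\U$ with $U=\Risk$ on $\Omega_r$. For such $U$ we also have $P_t^U(\theta_0,\Omega_r^c)\le\omega_T(r)$.

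\begin{lemma}\label{lem:slice}
Let $L'>L$ and $\eta\in(0,1)$, and let $\delta_j$ be as in Lemma \ref{lem:delta}. For all integers $N,J\ge1$ with $\delta_J\le1$,
\begin{equation}\label{slice}
\sup_{t\le T}\Err_N(t)\le c\Big(\sum_{j=0}^{J-1}\delta_{j+1}\,\omega_T(j)^{1-\eta}+\omega_T(J)^{1-\eta}\Big),
\end{equation}
with $c$ independent of $N$ and $J$.
\end{lemma}

\begin{proof}
Let $V=\Risk^{(N)}-\Risk$, and define
\[
U_j=\Risk+\operatorname{sign}(V)\,(|V|-\delta_j)_+,\qquad w_j=\frac{U_{j+1}-U_j}{\delta_{j+1}}.
\]
Then $U_0=\Risk^{(N)}$, and each $U_j$ lies between $\Risk$ and $\Risk^{(N)}$. Each $w_j$ is a perturbation, and $U_j\pm w_j\in\U$. By Lemma \ref{lem:delta}, $U_j=\Risk$ and $w_j=0$ on $\Omega_j$ for $j\le J$. So $U_j+zw_j=\Risk$ on $\Omega_j$ for every $z\in[-1,1]$, and Lemma \ref{lem:key} applies with $\omega=2\omega_T(j)$.

Write $\langle\varphi\rangle_U=P_t^U\varphi(\theta_0)$. For $j<J$ we obtain
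\begin{equation}\label{step1}
|\langle\varphi\rangle_{U_{j+1}}-\langle\varphi\rangle_{U_j}|\le c\,\delta_{j+1}\,\omega_T(j)^{1-\eta}.
\end{equation}
This holds for all $|\varphi|\le(1+|\theta|+\gamma H)^n$, and also for $\varphi=U_j$. Since $w_j$ vanishes on $\Omega_j$,
\begin{equation}\label{step2}
|\langle U_{j+1}-U_j\rangle_{U_{j+1}}|\le\delta_{j+1}\,\omega_T(j).
\end{equation}
Summing \eqref{step1} and \eqref{step2} over $j<J$, we see that
\[
|\langle\varphi\rangle_{U_J}-\langle\varphi\rangle_{\Risk^{(N)}}|\quad\text{and}\quad
|\langle U_J\rangle_{U_J}-\langle\Risk^{(N)}\rangle_{\Risk^{(N)}}|
\]
are bounded by a constant times the sum in \eqref{slice}.

It remains to compare $U_J$ with $\Risk$. For $|\varphi|\le(1+|\theta|+\gamma H)^n$, the estimates \eqref{moment} and \eqref{holder} give $|\langle\varphi\rangle_{U_J}-\langle\varphi\rangle_\Risk|\le c\,\omega_T(J)^{1-\eta}$. The same holds for $\varphi=\Risk1_{\Omega_J}=U_J1_{\Omega_J}$. Finally, H\"older's inequality and \eqref{moment} give
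\[
\langle U_J1_{\Omega_J^c}\rangle_{U_J}+\langle\Risk1_{\Omega_J^c}\rangle_\Risk\le c\,\omega_T(J)^{1-\eta}.
\]
Adding these estimates proves \eqref{slice}.
\end{proof}

\begin{lemma}\label{lem:sum}
Suppose that $I_T(r)\sim c_0r^\beta$ for some $c_0,\beta>0$, and that $\omega_T(r)\le e^{-(1-o(1))I_T(r)}$, as $r\to\infty$. Then \eqref{main} holds for every $\eta\in(0,1)$.
\end{lemma}

\begin{proof}
By \eqref{moment} the error is bounded, so we may assume that $N$ is large. Fix $0<c_3<c_2<c_0$ and $L'>L$. Choose $\eta'>0$ so that $\omega_T(j)^{1-\eta'}\le ce^{-c_2j^\beta}$. Put
\[
\bar r=\big(\log(N/c_1)/L'\big)^{1/k},\qquad J=\lfloor\bar r\rfloor+1.
\]
Then $\delta_J\le1$. Since $\sum_je^{-(c_2-c_3)j^\beta}<\infty$, Lemma \ref{lem:slice} gives
\[
\sup_{t\le T}\Err_N(t)\le c\max_{0\le r\le\bar r}\frac{c_1}Ne^{L'r^k-c_3r^\beta}+ce^{-c_3\bar r^\beta}.
\]
If $\beta>k$, the maximum is at most $c/N$. If $\beta\le k$, the exponent is a convex function of $r^\beta$. The maximum is then attained at an endpoint, and is at most $c_1/N+e^{-c_3\bar r^\beta}$. As $N\to\infty$,
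\[
\frac{c_3\bar r^\beta}{I_T(r_N)}\to\frac{c_3}{c_0}\Big(\frac L{L'}\Big)^{\beta/k}.
\]
This limit exceeds $1-\eta$ when $c_3$ is close to $c_0$ and $L'$ is close to $L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
Existence and uniqueness were proved after Lemma \ref{lem:exit}. If $U=\Risk$ on $\Omega_r$, the two solutions of \eqref{sde} agree up to time $\tau_r$. Hence
\begin{equation}\label{couple}
\omega_T(r)\le3p(r,T).
\end{equation}
By \eqref{IT}, $I_T(r)\sim c_0r^\beta$ for some $c_0>0$, where $\beta=2$ if $\gamma=0$, and $\beta=\max\{2,\ell\}$ if $\gamma>0$. The theorem follows from \eqref{pT} and Lemma \ref{lem:sum}. \qed

\subsection{Proof of Theorem \ref{thm:infinite}}
Let $U\in\U$ agree with $\Risk$ on $\Omega_r$, and put $M_r=\int_{\Omega_r^c}e^{-\gamma H}d\theta$. Then $\int|e^{-U}-e^{-\Risk}|\,d\theta\le cM_r$, and the total mass of $\nu_U$ is bounded below. Therefore
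\begin{equation}\label{gibbs}
\|\bar\nu_U-\bar\nu\|_{\TV}+\bar\nu(\Omega_r^c)\le cM_r.
\end{equation}
Let $\rho,t>0$ and $S=1+2t$. Up to time $S$ we use \eqref{couple}. After that we use that the total variation distance to an invariant measure does not increase. For $t'\ge S$, Lemma \ref{lem:mix} and \eqref{gibbs} give
\begin{align*}
\|P_{t'}^\Risk(\theta_0,\cdot)-\bar\nu\|_{\TV}&\le c\,\Theta(\rho,t),\\
\|P_{t'}^U(\theta_0,\cdot)-\bar\nu_U\|_{\TV}&\le\|P_S^U(\theta_0,\cdot)-\bar\nu_U\|_{\TV}\le2p(r,S)+c\,\Theta(\rho,t)+cM_r.
\end{align*}
Using \eqref{gibbs} once more, we arrive at
\begin{equation}\label{omegainf}
\omega_\infty(r)\le c\big(p(r,1+2t)+\Theta(\rho,t)+M_r\big).
\end{equation}
Let $r\to\infty$, then $t\to\infty$, and then $\rho\to\infty$. This shows that $\omega_\infty(r)\to0$. In \eqref{slice} we now let $N\to\infty$ and then $J\to\infty$, which proves the first assertion.

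Suppose that $\Gamma<\infty$. Then $\Omega_r=B_r$ for large $r$, because $2b>\ell$. Fix $\Gamma'>\Gamma$ and $s\in(0,1)$, and choose
\[
\rho^\ell=\frac{\gamma}{\gamma+\Gamma'}\,r^\ell,\qquad t=e^{\Gamma'\rho^\ell}.
\]
Then $t/K_\rho\ge e^{(\Gamma'-\Gamma-o(1))\rho^\ell}$, and hence $\Theta(\rho,t)+M_r\le e^{-(\gamma-o(1))\rho^\ell}$. Since $te^{-\gamma r^\ell}=e^{-\gamma\rho^\ell}$, the estimate \eqref{pinf} gives $p(r,1+2t)\le e^{-(s\gamma-o(1))\rho^\ell}$. Insert these bounds in \eqref{omegainf}. As $s<1$ and $\Gamma'>\Gamma$ are arbitrary, $\omega_\infty(r)\le e^{-(1-o(1))I_\infty(r)}$. Lemma \ref{lem:sum} completes the proof. \qed

\section{Examples: proof of Theorem \ref{thm:sharp}}\label{sec:examples}

We may again take $\eps=1$. Indeed, replacing $f_\theta(x)$ by $\sqrt\eps f_\theta(x/\sqrt\eps)$ and multiplying the data by $\sqrt\eps$ multiplies the square loss by $\eps$ and preserves $\mathcal L(k,L)$.

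\subsection{An unstable block}
We use an ODE whose exact trajectory does not excite an unstable direction, while the Euler scheme does. The construction is in the spirit of the test equation of Prothero and Robinson \cite{PR}. For slow convergence of Euler schemes caused by rare amplification, compare \cite{HHJ}.

Let $\lambda,q:\R^m\to[0,\infty)$ have Lipschitz constants on $B_r$ that grow at most polynomially in $r$, and let $\lambda(\theta)\le L|\theta|^k$. Fix $\psi\in C_0^\infty(\R)$ with $\psi(u)=u^2/2$ on $[0,1]$. The block
\[
f_\theta(x)=\big(1,\ x_1,\ \lambda(\theta)x_3+\psi(x_1)-x_2,\ q(\theta)\big),\qquad x\in\R^4,
\]
belongs to $\mathcal L(k,L)$. We take the input $0$ and the target $(1,\frac12,0,0)$. The exact trajectory is $(u,u^2/2,0,uq)$. After $i$ Euler steps the first two coordinates are $i/N$ and $i(i-1)/(2N^2)$, so $\psi(x_1)-x_2=i/(2N^2)$. The third coordinate of the output is therefore
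\[
z_N(\lambda)=\frac1{2N^3}\sum_{i=0}^{N-1}i\Big(1+\frac\lambda N\Big)^{N-1-i}=\frac{(1+\lambda/N)^N-1-\lambda}{2N\lambda^2}.
\]
It is non-negative and non-decreasing in $\lambda\ge0$, and
\begin{equation}\label{exrisk}
\hR=q^2,\qquad\hR^{(N)}=q^2+\frac1{4N^2}+z_N(\lambda)^2.
\end{equation}
Put $N(r)=\lceil\exp(Lr^k-r^{k/2})\rceil$. As $r\to\infty$ we have $r_{N(r)}\sim r$ and $\log z_{N(r)}(Lr^k)\sim r^{k/2}$. So for large $r$ and $N=N(r)$,
\begin{equation}\label{wall}
\Risk^{(N)}\ge\exp(r^{k/2})\quad\text{on }\{\lambda\ge Lr^k\}.
\end{equation}
By \eqref{moment}, uniformly in $t\le T$, and in all $t$ if $\gamma>0$,
\begin{equation}\label{wallprob}
\P\big(\lambda(\theta_t^{(N)})\ge Lr^k\big)\le c\exp\big(-\tfrac14\exp(r^{k/2})\big).
\end{equation}
Thus the ResNet sees a wall which the Neural ODE does not see. Below, $a_j=j!$.

\subsection{Bounded time intervals}
Let $m=1$ and $\lambda(\theta)=L\theta_+^k$. Let $G$ agree with $\gamma|\theta|^\ell$ on $(-\infty,1]$ and at the points $a_j$, and let $G$ be affine between consecutive $a_j$. Then $G$ is convex and $G\ge\gamma|\theta|^\ell$. Its slope on $[a_{j-1},a_j]$ is
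\[
\sigma_j=(1+o(1))\gamma a_j^{\ell-1}.
\]
Since $a_j\le a_{j-1}^2$ for $j\ge4$, the function $q=(1+G-\gamma|\theta|^\ell)^{1/2}$ is admissible. With this choice $\Risk=1+G$.

Let $t\le T$ attain the minimum defining $I_T(a_j)$, and put $v=\sigma_j+a_j/t$. Consider the event
\[
\mathcal A=\Big\{\sup_{t'\le t}|\sqrt2\,W_{t'}-vt'|\le1\Big\}.
\]
By the Cameron-Martin formula and the symmetry of $W$,
\[
\P(\mathcal A)\ge e^{-v^2t/4}\,\P\Big(\sup_{t'\le T}|\sqrt2\,W_{t'}|\le1\Big)=e^{-(1+o(1))I_T(a_j)}.
\]
We claim that $\theta_t\ge a_j-2$ on $\mathcal A$. Below $a_j$ the drift is at least $-\sigma_j$. If the path stays below $a_j$, then $\theta_t\ge(v-\sigma_j)t-1=a_j-1$. Otherwise let $t'\le t$ be the last time with $\theta_{t'}\ge a_j$. Then $\theta_t\ge a_j+(v-\sigma_j)(t-t')-2$. This proves the claim.

By \eqref{exrisk}, $\Risk^{(N)}-\Risk$ is non-decreasing. The difference $\theta^{(N)}-\theta$ is absolutely continuous in time. Since $G$ is convex, its derivative is non-positive almost everywhere on the set where it is positive. Hence $\theta_t^{(N)}\le\theta_t$.

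Now let $r=a_j-3$ and $N=N(r)$. Both $\E[\theta_t-\theta_t^{(N)}]$ and the total variation distance are at least
\[
\P(\theta_t\ge r+1)-\P(\theta_t^{(N)}\ge r)\ge e^{-(1+o(1))I_T(r_N)},
\]
by \eqref{wallprob} and $r_N\sim a_j$. This proves (i).

\subsection{Unbounded time intervals}
Let $m=2$, $\gamma>0$ and $\lambda(\theta)=L|\theta|^k$. For $\Gamma=0$ take $q=0$. By Lemma \ref{lem:mix}, as $t\to\infty$,
\[
\P(|\theta_t|\ge r)\to\bar\nu(B_r^c)=e^{-(\gamma+o(1))r^\ell}.
\]
Comparing with \eqref{wallprob} proves (ii) in this case.

For $\Gamma>0$ we build corridors which are open only at their far end, where the ResNet has its wall. For $r=a_j$ put
\[
\rho=\Big(\frac\gamma{\gamma+\Gamma}\Big)^{1/\ell}r,\qquad\rho_*=\rho+\sqrt r,\qquad E_j=[\rho_*,r]\times[-4,4].
\]
Choose $j_0$ so that the rectangles $E_j$, $j\ge j_0$, have length at least $10$, and lie at distance at least $10$ from each other and from the origin. Let $Z$ be the union of their left, upper and lower sides, and let
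\[
q(\theta)=\sqrt\Gamma\,|\theta|^{\ell/2}\,\zeta\big(3-\dist(\theta,Z)\big).
\]
Then $\hR\le\Gamma|\theta|^\ell$, with equality within distance one of $Z$, and $\hR=0$ at distance at least two from $Z$. So the limit superior in \eqref{Iinf} has the prescribed value. For large $j$ we set
\[
\theta_*=(\rho_*+4,0),\quad t=\exp(\Gamma\rho^\ell+r^{\ell-3/4}),\quad S=1+2t,\quad N=N(r-1).
\]
We compare the probabilities of the disc $B(\theta_*,1)$ at time $S$.

\subsubsection*{The Neural ODE}
We have $K_\rho\le\rho^2e^{\Gamma\rho^\ell}$, and so $\Theta(\rho,t)\le cr^2e^{-\gamma\rho^\ell}$. Recall that $(\gamma+\Gamma)\rho^\ell=\gamma r^\ell$. By Lemma \ref{lem:mix}, the density $g$ of $\theta_S$ with respect to $\bar\nu$ satisfies
\[
\int|g-1|\,d\bar\nu\to0,\qquad\int|\nabla g|^2d\bar\nu\le cr^2\exp(-\gamma r^\ell-r^{\ell-3/4}).
\]
Let $\bar g(\theta)$ be the Lebesgue average of $g$ over $B(\theta,1)$. Then $\bar g(0)\to1$. The polygonal path through
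\[
(0,0),\quad(0,8),\quad(r+4,8),\quad(r+4,0),\quad\theta_*
\]
has length $O(r)$ and stays at distance at least $4$ from $Z$. On the unit discs centered on this path, $\Risk=\gamma|\theta|^\ell\le\gamma(r+13)^\ell$. By the Cauchy-Schwarz inequality, along the path
\[
|\nabla\bar g|\le ce^{\gamma(r+13)^\ell/2}\Big(\int|\nabla g|^2d\bar\nu\Big)^{1/2}\le cr\exp\big(O(r^{\ell-1})-\tfrac12r^{\ell-3/4}\big).
\]
Hence $\bar g(\theta_*)\to1$, and
\begin{equation}\label{lower}
\P\big(\theta_S\in B(\theta_*,1)\big)\ge c\,e^{-\gamma(\rho_*+5)^\ell}\ge\exp\big(-\gamma\rho_*^\ell-O(r^{\ell-1})\big).
\end{equation}

\subsubsection*{The ResNet}
We apply Lemma \ref{lem:exit} to $U=\Risk^{(N)}$ and the open set $B_{r+1}\setminus\overline{B(\theta_*,1)}$, with $R=0$, $a=0$, $s=1-r^{-\ell}$ and
\[
\chi(\theta)=\min\{1,\dist(\theta,E_j)\}\,\zeta(r+1-|\theta|).
\]
We have $|\nabla\chi|\le2$. Almost every point where $\nabla\chi\ne0$ lies in $B_r$, and either satisfies $|\theta|\ge r-1$ or lies within distance one of $Z\cap E_j$. In both cases $\Risk^{(N)}\ge(\gamma+\Gamma)(\rho_*-1)^\ell$, in the first case by \eqref{wall}. Since $\rho_*^\ell-\rho^\ell\ge cr^{\ell-1/2}$, we get for large $j$
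\begin{align*}
\frac S{1-s}\int|\nabla\chi|^2d\nu_U&\le cr^{\ell+2}\exp\big(\Gamma\rho^\ell+r^{\ell-3/4}-(\gamma+\Gamma)(\rho_*-1)^\ell\big)\\
&\le\exp(-\gamma\rho_*^\ell-r^{\ell-3/4})=:Y.
\end{align*}
As $|\log Y|=O(r^\ell)$, we have $Y^s\le cY$. Thus $\P(\theta_S^{(N)}\in B(\theta_*,1))\le cY$, which is negligible compared with \eqref{lower}. Since $\gamma\rho_*^\ell\sim I_\infty(r_N)$, this proves (ii). \qed

\subsection{The term $1/N$}\label{sec:linear}
Let $m=1$, $d=2$, $f_\theta(x)=(\theta,x_1)$, $H(\theta)=\theta^2$ and $\theta_0=1$. Take the square loss, with input and target equal to zero. This block lies in every class $\mathcal L(k,L)$, and
\[
\hR=\tfrac54\theta^2,\qquad\hR^{(N)}=\big(1+\tfrac14(1-1/N)^2\big)\theta^2.
\]
Both equations in \eqref{sgd} are linear, and for each $t>0$
\[
\E[\theta_t^{(N)}-\theta_t]\sim\frac tN\,e^{-(2\gamma+5/2)t}.
\]
Here $\Gamma=5/4$. Replacing $\theta$ in the block by a multiple of $\theta$ gives any other positive value of $\Gamma$. For $\Gamma=0$ take $f_\theta(x)=(1,x_1)$. The two processes then coincide, and the risks differ by a constant of exact order $1/N$. This completes the proof of Corollary \ref{cor}.

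\section{Concluding remarks}\label{sec:end}

For untruncated weights, the rate in the deep limit is decided by comparing $\log N$ with the cost of reaching weights at which $N$ layers no longer resolve the ODE. On bounded time intervals, the worst case depends only on the growth of $\Lip(f_\theta)$, the penalization, the temperature and the horizon. For all times, the growth of the risk enters too.

Our lower bounds are statements about the classes $\mathcal L(k,L)$, and their blocks have only one or two trainable weights. We do not know whether \eqref{block}, with all weights trained, attains the same exponents. When $\Gamma=\infty$, which can happen for ReLU with the square loss, we prove convergence uniformly in time but give no rate for it. We have not tracked the dependence of the constants on the dimension.

Finally, the proofs use the reversibility of \eqref{sgd}. The substitution $\theta=\Sigma\theta'$ extends them, with changed parameters, to the equation $d\theta_t=-\Sigma\Sigma^{\mathsf T}\nabla\Risk\,dt+\sqrt{2\eps}\,\Sigma\,dW_t$ for invertible $\Sigma$. Anisotropic noise without this preconditioning, state dependent noise, and SGD in discrete time are not covered.

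\end{document}
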